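\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}

\title{\LARGE \bf
Periodic Motion Planning for a Continuum of Driftless Systems \\
on $\SU(n)$ by a Single Lyapunov Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider a family of right-invariant driftless systems on $\SU(n)$ that depends smoothly on a parameter in a box of any dimension, all members being driven by the same control. We assume that each member is controllable and that no two are related by an automorphism of $\mathfrak{su}(n)$, even to first order in the parameter. For every smooth goal profile, a single time-periodic Lyapunov feedback, evaluated along the model, then yields smooth open-loop controls under which the whole family converges to a periodic reference trajectory through the goal. The controls obey any prescribed amplitude bound. The convergence is uniform in the parameter and holds for any prescribed number of derivatives. If at least one derivative must converge for every goal, the assumptions are also necessary. The reference control is explicit and independent of the matrices of the system, and there is no switching. This extends a theorem of Silveira, Pereira da Silva and Rouchon from one system to a continuum. As a consequence, a controllable system can generate any gate asymptotically, in open loop, in spite of all sufficiently small constant errors in its matrices, up to an unavoidable change of basis. No convergence rate is claimed for a continuum.
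\end{abstract}

\section{INTRODUCTION}

Let $n\geq 2$, let $S=[0,1]^p$ with $p\geq 0$, and consider the family of right-invariant driftless systems
\begin{equation}\label{sys}
 \partial_t X(t,s)=\sum_{k=1}^m u_k(t)H_k(s)X(t,s),\quad X(0,s)=I,
\end{equation}
where $s\in S$, the maps $H_k\colon S\to\g:=\mathfrak{su}(n)$ are smooth, and the real controls $u_k$ do not depend on $s$. The parameter may be an unknown error in the model, or it may label the members of an ensemble. Fix an integer $j\geq0$. The \emph{periodic motion planning problem in $C^j$} takes as data a period $T>0$ and a smooth \emph{goal} $X_\infty\colon S\to\SU(n)$. It asks for a $T$-periodic \emph{reference trajectory} $X_r$ of the family, with $X_r(0,\cdot)=X_\infty$, and for continuous open-loop controls such that
\begin{equation}\label{goal}
 \lim_{t\to\infty}\|X(t,\cdot)-X_r(t,\cdot)\|_{C^j(S)}=0 .
\end{equation}
When the goal is a constant gate, the samples $X(lT,s)$, $l\in\mathbb N$, then converge to this gate whatever the true value of $s$.

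For $p=0$ this is the problem of Silveira, Pereira da Silva and Rouchon \cite{SPR09}. Their main theorem solves it for every controllable system. It uses a reference control whose existence comes from Coron's Return Method \cite{Cor92}, a feedback derived from the fidelity, and a finite sequence of left-translations that keeps the error away from the critical points of the fidelity. The feedback is simulated and then applied in open loop, so the convergence is guaranteed only if the matrices $H_k$ are known exactly.

Our main result, Theorem~\ref{main} in Section~II, removes this restriction. For every $p$ and every $j\geq1$, it shows that the problem is solvable for all goals if and only if the family is distinguishable in the sense of Definition~\ref{dist}. The solution is given by one smooth periodic feedback around an explicit reference control, with no switching and with arbitrarily small amplitude. Every controllable system with unknown gains in compact intervals of $(0,\infty)$ is covered, and Corollary~\ref{cor} treats arbitrary small errors in the $H_k$. The key point is a Lyapunov function on the space of profiles $S\to\SU(n)$ whose derivative is weakly continuous and which has \emph{only one} critical point, at any energy. Theorem~\ref{compact} complements this with a criterion for uniform convergence when $S$ is any compact metric space and the data are only continuous.

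The work that followed \cite{SPR09} concerns a single system. Explicit controls are given in \cite{SPR12} under a stronger form of controllability. In \cite{SPR14}, a Lyapunov function with a barrier gives exponential convergence on $\mathrm U(n)$ for almost all references with enough harmonics, globally in two steps. Drift is treated in \cite{SPR16}, and local tracking on compact semisimple groups in \cite{Ara19}. For families of systems, approximate controllability has been studied through Lie brackets and polynomial approximation, see \cite{LK09,BST15,ABS16,Che19}. These results give one control for each accuracy, rather than a convergent feedback. The closest results on feedback are those of Beauchard, Pereira da Silva and Rouchon \cite{BPR12,BPR13}. They stabilize a one-parameter ensemble of Bloch equations \emph{locally}, in the weak $H^1$ topology, by means of a comb of impulses. Adiabatic pulses replace the impulses in \cite{MPR22}. From \cite{BPR12} we take the idea of combining a Sobolev norm in the parameter with a weak invariance principle, which goes back to \cite{BS79}. The damping feedback is that of \cite{JQ78}. We know of no earlier global convergence theorem for a Lyapunov feedback on a continuum of systems on $\SU(n)$.

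Section~II constructs the controls and derives Theorem~\ref{main}. Section~III applies it to the C--NOT model of \cite{SPR09} with unknown gains. The Appendix contains the proofs of the convergence result (Theorem~\ref{conv}), of a density lemma and of Theorem~\ref{compact}.

\section{MAIN RESULT}

Matrices carry the inner product $\langle A,B\rangle=\Re\tr(A^\dag B)$ and its norm $|\cdot|$. On $\g$ we have
\begin{equation}\label{skew}
 \langle A,[A,B]\rangle=0,\qquad \tr(\ad A)^2=-2n|A|^2 .
\end{equation}
A smooth map on $S$ is the restriction of a smooth map on $\R^p$. Density in $C^\infty$ means density for every $C^q$ norm.

\begin{definition}\label{dist}
The family (\ref{sys}) is \emph{distinguishable} when the following three conditions hold.

(C1) For each $s\in S$, the matrices $H_k(s)$ generate $\g$.

(C2) For $s\neq s'$, no automorphism of $\g$ sends $H_k(s)$ to $H_k(s')$ for all $k$.

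(C3) For $s\in S$ and $e\in\R^p\setminus\{0\}$, there is no $B\in\g$ such that $\partial_eH_k(s)=[B,H_k(s)]$ for all $k$.
\end{definition}

\begin{remark}\label{gains}
By (\ref{skew}), conditions (C2) and (C3) hold whenever $s\mapsto(|H_k(s)|^2)_k$ is an injective immersion. In particular, if nonzero matrices $H_k^0$ generate $\g$, then $H_k(s)=s_kH_k^0$ is distinguishable on every box contained in $(0,\infty)^m$. An affine change of parameter reduces any box to $[0,1]^p$.
\end{remark}

\begin{definition}\label{reg}
A smooth $T$-periodic control $u^T$ is \emph{regular} for (\ref{sys}) when the corresponding solution $X^T$ satisfies $X^T(T,\cdot)=I$ and the maps
\begin{equation}\label{span}
 s\mapsto X^T(t,s)^\dag H_k(s)X^T(t,s),\quad t\in\R,\ 1\leq k\leq m,
\end{equation}
span a dense subspace of $C^\infty(S;\g)$.
\end{definition}

\begin{remark}\label{old}
For $p=0$ this is the regularity used in \cite{Ara19}. It is implied by \cite[Definition~1]{SPR09}, which requires the time derivatives of (\ref{span}) at $t=0$ to span $\g$.
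\end{remark}

Let $\mathfrak L$ be the Lie algebra of maps $S\to\g$ generated by $H_1,\dots,H_m$ under the pointwise bracket. The next lemma is proved in the Appendix.

\begin{lemma}\label{dense}
If (\ref{sys}) is distinguishable, then $\mathfrak L$ is dense in $C^\infty(S;\g)$. If instead $S$ is a compact metric space and the $H_k$ are continuous and satisfy (C1) and (C2), then $\mathfrak L$ is dense in $C^0(S;\g)$.
\end{lemma}

We now give a reference control that does not depend on $n$, $S$ or the $H_k$. For finite-dimensional systems, the existence of such universal controls goes back to \cite{Cor92,Son92}.

\begin{algorithm}\label{alg}
Fix $T,M>0$ and a nonzero smooth function $\chi\colon\R\to[0,1]$ supported in $(0,1)$. For each $N\geq1$, cut the interval $[T-2^{1-N}T,\,T-2^{-N}T]$ into $2Nm^N$ slots of common length $\tau_N$. The pulse $\pm k$ on a slot $[t_0,t_0+\tau_N]$ is the control
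\[
 u^T_k(t)=\pm\tfrac12 Me^{-N^2}\chi\big((t-t_0)/\tau_N\big),
\]
the other components being zero. Run through the words $(k_1,\dots,k_N)\in\{1,\dots,m\}^N$. For each word, fill $2N$ consecutive slots with the pulses $+k_1,\dots,+k_N,-k_N,\dots,-k_1$. Extend $u^T$ from $[0,T)$ to $\R$ with period $T$. \hfill$\blacksquare$
\end{algorithm}

\begin{proposition}\label{ref}
The control of Algorithm~\ref{alg} is smooth, satisfies $|u_k^T|\leq M/2$, and is regular for every distinguishable family with $m$ inputs.
\end{proposition}

\begin{proof}
At stage $N$ the $q$-th derivative of $u^T$ is $O(e^{-N^2}\tau_N^{-q})$. This tends to zero, since $\tau_N^{-1}$ grows only exponentially. Hence $u^T$ is smooth, and flat at the multiples of $T$.

The pulse $\pm k$ multiplies the state on the left by $e^{\pm\varepsilon_NH_k}$, where $\varepsilon_N=\frac12Me^{-N^2}\tau_N\int\chi$ tends to zero. So $X^T=I$ at the end of each word, and $X^T(T,\cdot)=I$ by continuity. Moreover, the maps (\ref{span}) include
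\[
 e^{-\varepsilon_N\ad H_{k_1}}\cdots e^{-\varepsilon_N\ad H_{k_l}}H_k
\]
for all words of length $0\leq l\leq N$. Their span therefore contains
\[
 \frac{1-e^{-\varepsilon_N\ad H_{k_1}}}{\varepsilon_N}\cdots
 \frac{1-e^{-\varepsilon_N\ad H_{k_l}}}{\varepsilon_N}\,H_k .
\]
As $N\to\infty$, this converges in $C^\infty$ to $\ad H_{k_1}\cdots\ad H_{k_l}H_k$. Such brackets span $\mathfrak L$, and Lemma~\ref{dense} concludes.
\end{proof}

Fix a regular control $u^T$ and a smooth goal $X_\infty$, and set $X_r=X^TX_\infty$. This is a $T$-periodic trajectory through the goal. As in \cite{SPR09}, we use the tracking error $Z=X^\dag X_r$ and the shifted controls $v_k=u_k^T-u_k$. They satisfy
\begin{equation}\label{err}
 \partial_tZ=Z\sum_{k=1}^m v_k(t)\,b_k(t,s),\qquad Z(0,\cdot)=X_\infty,
\end{equation}
where $b_k=X_r^\dag H_kX_r$. Conjugation by $X_\infty$ is a continuous automorphism of $C^\infty(S;\g)$, so the maps $b_k(t,\cdot)$ span a dense subspace.

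The Lyapunov function has two parts. The first one measures $Z$ at the corner $o=(0,\dots,0)$ of $S$. Like the function of \cite{SPR14}, it has a barrier. Let $\Omega$ be the set of $\xi\in\g$ whose eigenvalues $\imath\theta_1,\dots,\imath\theta_n$ satisfy $\max\theta_l-\min\theta_l<2\pi$. Equivalently, the operator norm of $\ad\xi$ is less than $2\pi$, so $\Omega$ is open, bounded and convex. On $\Omega$ put
\[
 \beta(\xi)=-\log\det\big(4\pi^2+(\ad\xi)^2\big).
\]
Given $\xi_*\in\Omega$, define $\mathcal O=e^{-\xi_*}\exp(\Omega)$ and
\begin{equation}\label{phi}
 \Phi(e^{-\xi_*}e^{\xi})=\beta(\xi)-\beta(\xi_*)-d\beta_{\xi_*}(\xi-\xi_*),\quad \xi\in\Omega .
\end{equation}

\begin{lemma}\label{barrier}
The set $\mathcal O$ is open and dense in $\SU(n)$. The function $\Phi\colon\mathcal O\to\R_+$ is well defined and smooth, and its sublevel sets are compact. Its only critical point is a nondegenerate minimum at $I$. Every $Y\in\SU(n)$ belongs to $\mathcal O$ for a suitable $\xi_*$.
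\end{lemma}

\begin{proof}
An element $\xi\in\Omega$ has the same eigenspaces as $e^\xi$. Two logarithms in $\Omega$ of the same matrix are thus simultaneously diagonal, with $\theta_l'=\theta_l+2\pi n_l$, $n_l\in\mathbb Z$ and $\sum n_l=0$. If they differ, there are indices with $n_l\geq1$ and $n_{l'}\leq-1$. Then $\theta'_l-\theta'_{l'}>2\pi$, which is impossible. So $\exp$ is injective on $\Omega$. It is a local diffeomorphism there, because $\ad\xi$ has no nonzero eigenvalue in $2\pi\imath\mathbb Z$.

Let $\Lambda\in\g$ be a logarithm of $Y$ of least norm. If two of its angles differed by more than $2\pi$, moving each by $2\pi$ towards the other would decrease the norm. Hence $\Lambda\in\overline\Omega$. This proves that $\exp(\Omega)$ is dense. It also shows that $Y\in\mathcal O$ for $\xi_*=-\Lambda/2$.

Finally, $\beta(\xi)=-\sum_\pm\log\det(2\pi\pm\imath\ad\xi)$, and both operators are Hermitian and positive definite on $\Omega$. Since $\ad$ is injective, $\beta$ has a positive definite Hessian. It tends to $+\infty$ at the boundary of $\Omega$. The remaining claims follow from (\ref{phi}).
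\end{proof}

The second part measures the dependence of $Z$ on $s$. We use the chain of faces
\[
 S_i=[0,1]^i\times\{0\}^{p-i},\qquad \{o\}=S_0\subset\dots\subset S_p=S .
\]
To a smooth profile $Z\colon S\to\SU(n)$ we associate $\zeta(Z)=(Y,\omega_1,\dots,\omega_p)$, where
\begin{equation}\label{coord}
 Y=Z(o),\qquad \omega_i=\big(Z^\dag\partial_iZ\big)\big|_{S_i}\colon S_i\to\g
\end{equation}
and $\partial_i=\partial/\partial s_i$. Only one derivative is recorded on each face. As a result the $\omega_i$ obey no compatibility condition, and they determine $Z$ from $Y$ by $p$ successive integrations. This is what will exclude spurious critical points.

Fix integers $j\geq1$ and $r>j+p/2$. The Sobolev space $H^r(S_i;\g)$ has the inner product
\[
 \langle\omega,\eta\rangle_r=\sum_{|\alpha|\leq r}\int_{S_i}\langle\partial^\alpha\omega,\partial^\alpha\eta\rangle ,
\]
with derivatives in $s_1,\dots,s_i$. For $Z(o)\in\mathcal O$, define
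\begin{equation}\label{lyap}
 \mathcal V(Z)=\Phi(Y)+\frac12\sum_{i=1}^p\|\omega_i\|_r^2 .
\end{equation}
If $\partial_tZ=Zb$ with $b$ taking values in $\g$, then
\begin{equation}\label{omdot}
 \dot Y=Yb(o),\qquad \partial_t\omega_i=\partial_ib+[\omega_i,b]\ \text{ on }S_i .
\end{equation}
The derivative of $\mathcal V$ is therefore $\mathcal D_{\zeta(Z)}(b)$, where
\begin{equation}\label{der}
 \mathcal D_\zeta(b)=d\Phi_Y\big(Yb(o)\big)+\sum_{i=1}^p\big\langle\omega_i,\partial_ib+[\omega_i,b]\big\rangle_r .
\end{equation}
Choose smooth functions $\varphi_k\colon\R\to\R$ with $x\varphi_k(x)>0$ for $x\neq0$. The linear gains $\varphi_k(x)=f_k^2x$ of \cite{SPR09} are allowed. The \emph{auxiliary system} is the differential equation in (\ref{err}), closed by the $T$-periodic feedback
\begin{equation}\label{fb}
 v_k=-\varphi_k\big(a_k(t,Z)\big),\quad a_k(t,Z)=\mathcal D_{\zeta(Z)}\big(b_k(t,\cdot)\big).
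\end{equation}
Along its solutions,
\begin{equation}\label{diss}
 \dot{\mathcal V}=-\sum_{k=1}^m a_k\varphi_k(a_k)\leq0 .
\end{equation}
The following convergence result is proved in the Appendix. It requires no smallness of the initial energy.

\begin{theorem}\label{conv}
Let $b_k\colon\R\times S\to\g$ be smooth and $T$-periodic in $t$, and assume that the maps $b_k(t,\cdot)$ span a dense subspace of $C^\infty(S;\g)$. For every smooth $Z_0\colon S\to\SU(n)$ with $Z_0(o)\in\mathcal O$, the auxiliary system has a unique smooth solution on $\R_+\times S$ with $Z(0,\cdot)=Z_0$. This solution satisfies
\[
 \lim_{t\to\infty}v_k(t)=0,\qquad \lim_{t\to\infty}\|Z(t,\cdot)-I\|_{C^j(S)}=0 .
\]
\end{theorem}

By Lemma~\ref{barrier} we can choose $\xi_*$ so that $X_\infty(o)\in\mathcal O$, and then apply Theorem~\ref{conv} with $Z_0=X_\infty$. We have $X-X_r=X_r(Z^\dag-I)$, and $X_r(t,\cdot)$ is bounded in $C^j$ by periodicity. Thus (\ref{goal}) holds. Together with Proposition~\ref{ref}, this solves the problem for every distinguishable family.

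Conversely, suppose that the problem is solvable in $C^1$ for every smooth goal, for some $T>0$. Every goal is then a $C^1$ limit of states $X(lT,\cdot)$. We check the three conditions in turn.

For fixed $s$, the state stays in the connected subgroup whose Lie algebra $\mathfrak h$ is generated by the $H_k(s)$. This subgroup must be dense. Hence $\mathfrak h$ is a nonzero ideal of the simple algebra $\g$, which is (C1).

If (C2) fails, the automorphism of $\g$ integrates to an automorphism $\rho$ of $\SU(n)$, and $X(t,s')=\rho(X(t,s))$ for every control. This excludes the goals with $X_\infty(s)=I\neq X_\infty(s')$.

If (C3) fails, then $\partial_eX(t,s)=[B,X(t,s)]$ for every control, since both sides solve the same linear equation and vanish at $t=0$. This excludes the goals with $X_\infty(s)=I$ and $\partial_eX_\infty(s)\neq0$.

These arguments establish the main result.

\begin{theorem}\label{main}
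Let $T>0$ and $j\geq1$. The periodic motion planning problem in $C^j$ is solvable for every smooth goal if and only if the family (\ref{sys}) is distinguishable.

In that case, let $u^T$ be any regular control, for instance that of Algorithm~\ref{alg}. Given a smooth goal $X_\infty$, put $X_r=X^TX_\infty$, choose $r>j+p/2$, and choose $\xi_*$ with $X_\infty(o)\in\mathcal O$. Then the open-loop controls
\begin{equation}\label{law}
 u_k(t)=u_k^T(t)+\varphi_k\big(a_k(t,X^\dag X_r)\big),
\end{equation}
obtained by integrating the model, are smooth, satisfy $u_k-u_k^T\to0$, and ensure (\ref{goal}). With Algorithm~\ref{alg} and $\varphi_k(x)=\frac12M\tanh(f_k^2x)$, $f_k\neq0$, they also satisfy $|u_k(t)|\leq M$ for all $t$.
\end{theorem}

\begin{remark}\label{single}
For $p=0$, conditions (C2) and (C3) are empty. By Remark~\ref{old}, Theorem~\ref{main} then solves the problem of \cite[Theorem~2]{SPR09} for the same references and gains, without a sequence of translations. In this case the convergence is exponential if all $\varphi_k'(0)>0$. Indeed, let $P$ be the Hessian of $\Phi$ at $I$. The linearized auxiliary system is
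\[
 \dot z=-\sum_k\varphi_k'(0)P(z,b_k(t))\,b_k(t).
\]
The quantity $P(z,z)$ decreases strictly over a period, unless $z$ is constant and $P$-orthogonal to all $b_k(t)$, that is, unless $z=0$. So the Floquet multipliers lie in the open unit disc.
\end{remark}

We next allow errors in all entries of the matrices. One effect can never be compensated: a control that steers the system $(H_k)$ to $X_\infty$ steers $(QH_kQ^\dag)$ to $QX_\infty Q^\dag$. Locally, this is the only obstruction. We write $X(t;H)$ and $X^T(t;H)$ for the solutions associated with a tuple $H\in\g^m$.

\begin{corollary}\label{cor}
Let $H^0\in\g^m$ generate $\g$. There are a neighborhood $\mathcal N$ of $H^0$ in $\g^m$ and a smooth map $Q\colon\mathcal N\to\SU(n)$, with $Q(H^0)=I$, that have the following property. For all $X_\infty\in\SU(n)$ and $T,M>0$, there is one smooth control with $|u_k|\leq M$ such that
\[
 X(t;H)-X^T(t;H)\,Q(H)X_\infty Q(H)^\dag\longrightarrow0
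\]
as $t\to\infty$, uniformly in $H\in\mathcal N$. Here $u^T$ is given by Algorithm~\ref{alg}.
\end{corollary}

\begin{proof}
The map $B\mapsto([B,H_k^0])_k$ is injective, because $\g$ has trivial center. Let $E$ be a complement of its range in $\g^m$. Let $S$ be a small cube of $E$ centered at $0$, and put $H(s)=H^0+s$. Condition (C1) is open, so it holds on $S$. The map
\[
 \Psi(B,s)=\big(e^BH_k(s)e^{-B}\big)_k
\]
from $\g\times E$ to $\g^m$ is a local diffeomorphism at $(0,0)$. This gives (C3) when $S$ is small.

If (C2) failed on arbitrarily small cubes, there would be automorphisms $\rho_\nu$ with $\rho_\nu H(s_\nu)=H(s_\nu')$, where $s_\nu\neq s_\nu'$ both tend to $0$. The automorphism group of $\g$ is compact. Every limit point of $\rho_\nu$ fixes the generators $H_k^0$, so it is the identity. Hence $\rho_\nu=e^{\ad B_\nu}$ for large $\nu$, with $B_\nu\to0$. This contradicts the local injectivity of $\Psi$.

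Apply Theorem~\ref{main} to this family with the constant goal $X_\infty$. Every $H$ near $H^0$ is $\Psi(B,s)$ with $s\in S$ and $B$ a smooth function of $H$. For $Q(H)=e^B$ we have $X(t;H)=Q(H)X(t,s)Q(H)^\dag$, and likewise for $X^T$. The claim follows.
\end{proof}

If only uniform convergence is required, smoothness, condition (C3) and the shape of $S$ can all be dispensed with. The price is that the controls are built in infinitely many stages instead of by one feedback. The proof is in the Appendix.

\begin{theorem}\label{compact}
Let $S$ be a compact metric space, and let the $H_k$ be continuous and satisfy (C1) and (C2). Let $u^T$ be given by Algorithm~\ref{alg}, let $X_\infty\colon S\to\SU(n)$ be continuous, and put $X_r=X^TX_\infty$. There is a smooth control with $|u_k|\leq M$ for which (\ref{goal}) holds with $j=0$ if and only if $X_\infty$ is homotopic to a constant.
\end{theorem}

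Conditions (C1) and (C2) are necessary for all such goals to be attainable, by the argument that precedes Theorem~\ref{main}.

\section{QUANTUM MECHANICAL EXAMPLE}

Let $E_{ll'}$ denote the $4\times4$ matrix units, and put
\[
 R_l=E_{1l}-E_{l1},\quad K_l=\imath(E_{1l}+E_{l1}),\quad l=2,3,4 .
\]
In \cite{SPR09}, two coupled spins are modeled, after the rotating wave approximation, by the driftless system with these six generators. They generate $\mathfrak{su}(4)$, and each pair $(R_l,K_l)$ corresponds to one component of the external field. Suppose that each component reaches the spins with an unknown gain $\gamma_l\in[\frac12,\frac32]$. The model becomes
\begin{equation}\label{ex}
 \dot X=\sum_{l=2}^4\gamma_l\,(u_{2l-3}R_l+u_{2l-2}K_l)\,X .
\end{equation}
Here $p=3$ and $s=(\gamma_2-\frac12,\gamma_3-\frac12,\gamma_4-\frac12)$. The squared norms of the generators are $2\gamma_l^2$, so the family is distinguishable by Remark~\ref{gains}.

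The version of the C--NOT gate used in \cite{SPR09} is
\[
 X_\infty=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&0&-1\\0&0&1&0\end{pmatrix}=e^\Lambda,
 \quad \Lambda=\frac\pi2(E_{43}-E_{34}).
\]
The eigenvalues of $\Lambda$ are $0,0,\pm\imath\pi/2$. Hence $\Lambda\in\Omega$, and we may take $\xi_*=0$ and $\Phi(e^\xi)=\beta(\xi)-\beta(0)$. With $j=1$ and $r=3$, the controls (\ref{law}) give
\[
 \lim_{l\to\infty}\ \max_{s\in S}\Big(|X(lT,s)-X_\infty|+\sum_{i=1}^3|\partial_iX(lT,s)|\Big)=0 .
\]
Thus one open-loop control generates the gate in the model (\ref{ex}) for all errors of up to $50\%$ in the three gains. The sensitivity to these errors also tends to zero.

The goal may depend on the gains as well. Take two disjoint closed subsets of $S$, and a smooth function $\psi\colon S\to[0,1]$ equal to $1$ on the first and to $0$ on the second. For the goal $e^{\psi(s)\Lambda}$, the law (\ref{law}) applies the gate, in the limit, to the members in the first set. It returns those in the second set to the identity.

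\section{CONCLUDING REMARKS}

The periodic Lyapunov method extends from one system to every distinguishable family. It remains global and needs no switching. For $p\geq1$, however, our proof gives no rate, and Algorithm~\ref{alg} was designed for universality rather than for speed.

An exponential rate cannot hold for all smooth goals. Take $H_k(s)=sH_k^0$ on $[\frac12,\frac32]$, with bounded controls. The differences $X((l+1)T,s)-X(lT,s)$ are entire in $s$, and they grow at most exponentially in $l$ on a fixed disc. If they decay exponentially on the interval, the two-constants theorem makes them decay exponentially on a complex neighborhood of it. The limit is then real analytic. We leave open the best rate for constant goals, and whether the function $\mathcal V$ itself tends to zero.

\appendix

We use the following standard facts on a cube of dimension at most $p$, see \cite{AF03} and \cite[Chapter~13]{Tay11}. For every integer $q\geq0$, the space $H^q\cap L^\infty$ is closed under products. Since $r>j+p/2$, the space $H^r$ is a Banach algebra, and it embeds compactly in $H^{r-1}$ and in $C^j\subset C^1$. Smooth functions are dense in $H^r$.

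On $S_i$, let $J$ denote integration in the last variable:
\[
 (J\eta)(s_1,\dots,s_i)=\int_0^{s_i}\eta(s_1,\dots,s_{i-1},\tau)\,d\tau .
\]
This operator commutes with $\partial_1,\dots,\partial_{i-1}$, and $\partial_iJ\eta=\eta$. It is therefore bounded on $L^\infty$, on each $H^q$ and on each $C^q$.

Formula (\ref{der}) makes sense for every $\zeta$ in
\[
 \mathcal Z=\mathcal O\times H^r(S_1;\g)\times\dots\times H^r(S_p;\g).
\]
Two lemmas on $\mathcal D_\zeta$ prepare the proof of Theorem~\ref{conv}.

\begin{lemma}\label{weak}
Let $\zeta^\nu,\zeta\in\mathcal Z$. Assume that $Y^\nu\to Y$ and that $\omega_i^\nu\to\omega_i$ weakly in $H^r$ for each $i$. Then $\mathcal D_{\zeta^\nu}(b)\to\mathcal D_\zeta(b)$ for every $b\in C^\infty(S;\g)$.
\end{lemma}

\begin{proof}
Only the quadratic terms $\langle\omega,[\omega,b]\rangle_r$ need attention. Expand them by the Leibniz rule. The terms $\langle\partial^\alpha\omega,[\partial^\alpha\omega,b]\rangle$ vanish pointwise by (\ref{skew}). What remains is a linear combination of integrals
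\[
 \int\big\langle\partial^\alpha\omega,[\partial^{\alpha'}\omega,\partial^{\alpha-\alpha'}b]\big\rangle,
 \qquad |\alpha'|<|\alpha|\leq r .
\]
Along the sequence, the first factor converges weakly in $L^2$. The second converges strongly in $L^2$, by the compact embedding in $H^{r-1}$.
\end{proof}

\begin{lemma}\label{crit}
If $\zeta\in\mathcal Z$ and $\mathcal D_\zeta(b)=0$ for all $b\in C^\infty(S;\g)$, then $\zeta=(I,0,\dots,0)$.
\end{lemma}

\begin{proof}
We prove that $\omega_i=0$ by descending induction on $i$. Assume that $\omega_l=0$ for $l>i$, and write $\omega=\omega_i$. For a smooth $\eta\colon S_i\to\g$, take $b=J\eta$, extended to $S$ independently of $s_{i+1},\dots,s_p$. It vanishes on $S_{i-1}$. So $b(o)=0$, and for $l<i$ both $b$ and $\partial_lb$ vanish on $S_l$. Only the $i$-th term of (\ref{der}) survives, and we get
\begin{equation}\label{orth}
 \big\langle\omega,\ \eta+[\omega,J\eta]\big\rangle_r=0 .
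\end{equation}
By continuity, (\ref{orth}) holds for all $\eta\in H^r(S_i;\g)$. It now suffices to find such an $\eta$ with $\eta+[\omega,J\eta]=\omega$.

Let $U\colon S_i\to\SU(n)$ solve $\partial_iU=U\omega$, with $U=I$ for $s_i=0$. Since $\omega\in C^1$, we have $U\in C^1\subset H^1$. The variational equation gives
\[
 \partial_lU=J\big(U(\partial_l\omega)U^\dag\big)\,U,\qquad l<i .
\]
Both $\omega$ and $\partial_l\omega$ lie in $H^{r-1}\cap L^\infty$. Hence, if $U\in H^q$ with $q\leq r-1$, all first derivatives of $U$ lie in $H^q$. It follows that $U\in H^r$. Put
\[
 c=U^\dag J(U\omega U^\dag)\,U\in H^r(S_i;\g).
\]
Then $c=0$ for $s_i=0$, and $\partial_ic=\omega-[\omega,c]$. So $\eta=\partial_ic$ belongs to $H^r$, satisfies $J\eta=c$, and solves the required equation. Now (\ref{orth}) reads $\|\omega\|_r^2=0$.

Once all the $\omega_i$ vanish, constant maps $b$ give $d\Phi_Y=0$. Hence $Y=I$ by Lemma~\ref{barrier}.
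\end{proof}

We now prove Theorem~\ref{conv}.

\begin{proof}
\emph{Existence.} Compose $Z\mapsto Z(o)$ with a smooth retraction of a neighborhood of $\SU(n)$ onto $\SU(n)$. Formulas (\ref{coord}), (\ref{der}) and (\ref{fb}) then define smooth real functions $a_k(t,Z)$ for $Z$ in an open subset of the Banach algebra $C^{r+1}(S;\mathbb C^{n\times n})$. So the auxiliary system has a unique maximal solution, and the $v_k(t)$ are smooth and real. For each $s$, this solution satisfies the linear equation in (\ref{err}). It therefore takes values in $\SU(n)$ and is smooth in $(t,s)$.

Write $\zeta(t)=\zeta(Z(t,\cdot))$. By (\ref{diss}), $\zeta(t)$ stays in the set
\[
 \mathcal K=\Big\{\zeta\in\mathcal Z:\ \Phi(Y)+\tfrac12\sum_i\|\omega_i\|_r^2\leq\mathcal V(Z_0)\Big\}.
\]
On $\mathcal K$, the component $Y$ ranges over a compact subset of $\mathcal O$ and the $\omega_i$ are bounded in $H^r$. Put $\|\zeta\|=|Y|+\sum_i\|\omega_i\|_r$. From (\ref{der}) and (\ref{omdot}) we obtain a constant $C$ such that, for $\zeta,\zeta'\in\mathcal K$,
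\begin{align}
 |\mathcal D_\zeta(b)|&\leq C\|b\|_{C^{r+1}},\label{b1}\\
 |\mathcal D_\zeta(b)-\mathcal D_{\zeta'}(b)|&\leq C\|\zeta-\zeta'\|\,\|b\|_{C^{r+1}},\label{b2}\\
 \|\dot\zeta(t)\|&\leq C|v(t)| .\label{b3}
\end{align}
By (\ref{b1}) and periodicity, the $a_k$ and $v_k$ are bounded. By Gronwall's lemma, $Z$ and $\partial_tZ$ are then bounded in $C^{r+1}$ on bounded time intervals. Since $Y$ stays in a compact subset of $\mathcal O$, the solution is defined for all $t\geq0$.

\emph{The feedback tends to zero.} By (\ref{b1})--(\ref{b3}), the functions $a_k(t)=a_k(t,Z(t,\cdot))$ are Lipschitz in $t$. So the nonnegative functions $a_k\varphi_k(a_k)$ are uniformly continuous. They are integrable on $\R_+$ by (\ref{diss}), and Barbalat's lemma shows that they tend to zero. As $a_k$ is bounded and $x\varphi_k(x)>0$ for $x\neq0$, we get $a_k\to0$ and $v_k\to0$.

\emph{The derivative of $\mathcal V$ tends to zero in every direction.} Fix $k$ and $\theta\in\R$. For $t\geq0$, let $t'\in[t,t+T)$ be congruent to $\theta$ modulo $T$. Then
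\[
 \mathcal D_{\zeta(t')}\big(b_k(\theta,\cdot)\big)=a_k(t')\to0 ,
\]
and $\|\zeta(t')-\zeta(t)\|\to0$ by (\ref{b3}). By (\ref{b2}),
\begin{equation}\label{lim}
 \lim_{t\to\infty}\mathcal D_{\zeta(t)}(b)=0
\end{equation}
for $b=b_k(\theta,\cdot)$. By linearity, the density assumption and (\ref{b1}), the limit (\ref{lim}) holds for every $b\in C^\infty(S;\g)$.

\emph{Convergence.} Every sequence of times tending to infinity has a subsequence along which $Y$ converges in $\mathcal O$ and each $\omega_i$ converges weakly in $H^r$. By (\ref{lim}) and Lemmas~\ref{weak} and~\ref{crit}, the limit is $(I,0,\dots,0)$. By the compact embedding in $C^j$, it follows that $Y(t)\to I$ and that $\omega_i(t)\to0$ in $C^j(S_i)$.

On $S_i$ we have
\[
 Z(s_1,\dots,s_i,0,\dots,0)=Z(s_1,\dots,s_{i-1},0,\dots,0)\,U_i ,
\]
where $U_i=I+J(U_i\omega_i)$. The last equation gives
\[
 \|U_i-I\|_{C^j}\leq C'\|U_i\|_{C^j}\|\omega_i\|_{C^j}
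\]
with $C'$ independent of $t$. Hence $U_i\to I$ in $C^j(S_i)$. Induction on $i$ shows that $Z\to I$ in $C^j(S)$.
\end{proof}

We turn to Lemma~\ref{dense}. Its proof combines Razmyslov's trace identity for Capelli polynomials \cite{Raz73} with Nachbin's smooth version of the Stone--Weierstrass theorem \cite{Nac49}. We include the arguments for both.

\begin{proof}
Let $d=\dim\g$. Let $\mathfrak A$ be the unital associative algebra of maps $S\to\End(\g)$ generated by the $\ad L$, $L\in\mathfrak L$. Then $\mathfrak A\mathfrak L\subset\mathfrak L$. The complexification of $\g$ is simple, so (C1) and Burnside's theorem give $\mathfrak A(s)=\End(\g)$ for each $s$. Let $\mathfrak R$ be the unital algebra of real functions generated by the traces $\tr A$, $A\in\mathfrak A$. By (\ref{skew}), it contains $|L|^2$ for every $L\in\mathfrak L$.

\emph{Step 1: $\mathfrak R$ is dense.} For $s\neq s'$, the pairs $(L(s),L(s'))$ form a subalgebra of $\g\oplus\g$ that projects onto both factors. Since $\g$ is simple, this subalgebra is either $\g\oplus\g$ or the graph of an automorphism. Condition (C2) excludes the second case. So some $L$ has $L(s)\neq0=L(s')$, and $\mathfrak R$ separates points. In the continuous setting, $\mathfrak R$ is dense by the Stone--Weierstrass theorem.

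In the smooth setting, fix $s$ and $e\neq0$. The set
\[
 \{\partial_eL(s):L\in\mathfrak L,\ L(s)=0\}
\]
is an ideal of $\g$, by (C1). If it were zero, $L(s)\mapsto\partial_eL(s)$ would be a well-defined derivation of $\g$. All derivations of $\g$ are inner, so this would contradict (C3). The ideal is therefore $\g$. Hence some $L$ has $\partial_eL(s)=L(s)\neq0$, and then $\partial_e|L|^2(s)\neq0$.

By compactness, finitely many elements of $\mathfrak R$ form an injective immersion $\Theta$ of $S$ into a Euclidean space. It extends to an embedding of a neighborhood of $S$. So every smooth function on $S$ is $F\circ\Theta$ with $F$ smooth. Approximating $F$ by polynomials shows that $\mathfrak R$ is dense in $C^\infty(S)$.

\emph{Step 2: $\mathfrak L$ contains a large $\mathfrak R$-module.} Let $N=d^2$, and consider the Capelli polynomial
\[
 \kappa=\sum_{\sigma}\operatorname{sgn}(\sigma)\,
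 B_0A_{\sigma(1)}B_1A_{\sigma(2)}\cdots A_{\sigma(N)}B_N ,
\]
the sum being over the permutations of $\{1,\dots,N\}$. It is multilinear and alternating in $A_1,\dots,A_N$, and $N=\dim\End(\g)$. Left multiplication by $A$ on $\End(\g)$ has trace $d\tr A$. Therefore, with the $B_i$ fixed,
\[
 \sum_{i=1}^N\kappa(A_1,\dots,AA_i,\dots,A_N)=d\,(\tr A)\,\kappa(A_1,\dots,A_N).
\]
The span $\mathfrak J$ of the values of $\kappa$ on $\mathfrak A$ is thus an $\mathfrak R$-module. It is also a two-sided ideal of $\mathfrak A$, because of the factors $B_0$ and $B_N$.

The polynomial $\kappa$ does not vanish on $\End(\g)$. To see this, let $A_i=E_{x_iy_i}$ run through the matrix units, and take $B_0=E_{1x_1}$, $B_N=E_{y_N1}$ and $B_i=E_{y_ix_{i+1}}$ for $0<i<N$. Only the identity permutation contributes, and the value is $E_{11}$. So $\mathfrak J(s)$ is a nonzero ideal of $\End(\g)$, hence all of it. It follows that $\mathfrak M=\operatorname{span}(\mathfrak J\mathfrak L)\subset\mathfrak L$ is an $\mathfrak R$-module with $\mathfrak M(s)=\g$ for every $s$.

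\emph{Step 3.} By compactness, finitely many $L_1,\dots,L_q\in\mathfrak M$ span $\g$ at every point. Every smooth (resp.\ continuous) map $b\colon S\to\g$ can be written as $\sum_ih_iL_i$ with smooth (resp.\ continuous) real functions $h_i$, for instance the coefficients of least Euclidean norm. Approximating the $h_i$ by elements of $\mathfrak R$ approximates $b$ by elements of $\mathfrak M\subset\mathfrak L$.
\end{proof}

It remains to prove Theorem~\ref{compact}. All norms below are suprema over $S$.

\begin{proof}
Each $X(lT,\cdot)$ is homotopic to $I$, and uniformly close maps into $\SU(n)$ are homotopic. So the condition is necessary.

For sufficiency, the proof of Proposition~\ref{ref} and the second part of Lemma~\ref{dense} show that the maps $b_k(t,\cdot)$ span a dense subspace of $C^0(S;\g)$. Hence so do the maps
\[
 \xi=\int_0^T\sum_kw_k(t)b_k(t,\cdot)\,dt,\qquad w\in C_c^\infty((0,T);\R^m).
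\]
Fix such a $w$, extend it periodically, and apply $v=w/K$ in (\ref{err}) during $K$ periods, starting at a multiple $t_0$ of $T$. Each period multiplies $Z$ on the right by $e^{\xi/K}+O(K^{-2})$. So, uniformly for $0\leq\theta\leq1$,
\[
 Z(t_0+\theta KT,\cdot)=Z(t_0,\cdot)\,e^{\theta\xi}+O(K^{-1}).
\]
Recall that $|e^{\theta\xi}-e^{\theta\xi'}|\leq|\xi-\xi'|$ on $\g$. Thus, for \emph{every} $\xi\in C^0(S;\g)$ and $\varepsilon>0$, there is a stage of this kind, with $|v_k|\leq M/2$, along which $Z$ stays within $\varepsilon$ of $Z(t_0,\cdot)e^{\theta\xi}$.

Choose $\varepsilon_0>0$ so small that the principal logarithm maps the closed $\varepsilon_0$-neighborhood of $I$ in $\SU(n)$ continuously into $\g$. Subdividing a homotopy from $I$ to $X_\infty^\dag$ writes $X_\infty^\dag$ as a finite product of exponentials of continuous maps $S\to\g$. Finitely many stages therefore bring $Z$ within $\varepsilon_0$ of $I$.

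Then, for $\nu=1,2,\dots$, run a stage with $\xi=-\log Z(t_0,\cdot)$ and $\varepsilon=2^{-\nu}\varepsilon_0$. It ends within $2^{-\nu}\varepsilon_0$ of $I$, and it stays within $3\cdot2^{-\nu}\varepsilon_0$ of $I$ throughout. Each stage lasts at least one period, and $v$ vanishes near the multiples of $T$. So $u=u^T-v$ is smooth on $\R_+$, satisfies $|u_k|\leq M$, and gives $Z\to I$ uniformly.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF03} R.~A. Adams and J.~J.~F. Fournier. \emph{Sobolev Spaces}. Academic Press, 2nd edition, 2003.

\bibitem{ABS16} A.~Agrachev, Y.~Baryshnikov, and A.~Sarychev. Ensemble controllability by Lie algebraic methods. \emph{ESAIM Control Optim. Calc. Var.}, 22, 2016.

\bibitem{Ara19} G.~Ara\'ujo. Periodic trajectory tracking for control-affine driftless systems on compact Lie groups. arXiv:1902.03058, 2019.

\bibitem{BS79} J.~M. Ball and M.~Slemrod. Feedback stabilization of distributed semilinear control systems. \emph{Appl. Math. Optim.}, 5, 1979.

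\bibitem{BPR12} K.~Beauchard, P.~S. Pereira da Silva, and P.~Rouchon. Stabilization for an ensemble of half-spin systems. \emph{Automatica}, 48, 2012.

\bibitem{BPR13} K.~Beauchard, P.~S. Pereira da Silva, and P.~Rouchon. Stabilization of an arbitrary profile for an ensemble of half-spin systems. \emph{Automatica}, 49, 2013.

\bibitem{BST15} M.~Belhadj, J.~Salomon, and G.~Turinici. Ensemble controllability and discrimination of perturbed bilinear control systems on connected, simple, compact Lie groups. \emph{Eur. J. Control}, 22, 2015.

\bibitem{Che19} X.~Chen. Structure theory for ensemble controllability, observability, and duality. \emph{Math. Control Signals Systems}, 31, 2019.

\bibitem{Cor92} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5, 1992.

\bibitem{JQ78} V.~Jurdjevic and J.~P. Quinn. Controllability and stability. \emph{J. Differential Equations}, 28, 1978.

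\bibitem{LK09} J.-S. Li and N.~Khaneja. Ensemble control of Bloch equations. \emph{IEEE Trans. Automat. Control}, 54, 2009.

\bibitem{MPR22} U.~A. Maciel Neto, P.~S. Pereira da Silva, and P.~Rouchon. Motion planning for an ensemble of Bloch equations towards the south pole with smooth bounded control. \emph{Automatica}, 2022.

\bibitem{Nac49} L.~Nachbin. Sur les alg\`ebres denses de fonctions diff\'erentiables sur une vari\'et\'e. \emph{C. R. Acad. Sci. Paris}, 228, 1949.

\bibitem{Raz73} Yu.~P. Razmyslov. On a problem of Kaplansky. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 37, 1973.

\bibitem{SPR09} H.~B. Silveira, P.~S. Pereira da Silva, and P.~Rouchon. A time-periodic Lyapunov approach for motion planning of controllable driftless systems on $\SU(n)$. arXiv:0902.4437, 2009.

\bibitem{SPR12} H.~B. Silveira, P.~S. Pereira da Silva, and P.~Rouchon. Explicit control laws for the periodic motion planning of controllable driftless systems on $\SU(n)$. In \emph{Proc. IEEE Conference on Decision and Control}, 2012. HAL hal-00787793.

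\bibitem{SPR14} H.~B. Silveira, P.~S. Pereira da Silva, and P.~Rouchon. Quantum gate generation by $T$-sampling stabilization. \emph{Internat. J. Control}, 87, 2014. arXiv:1308.1504.

\bibitem{SPR16} H.~B. Silveira, P.~S. Pereira da Silva, and P.~Rouchon. Quantum gate generation for systems with drift in $\mathrm U(n)$ using Lyapunov--LaSalle techniques. \emph{Internat. J. Control}, 89:2466--2481, 2016.

\bibitem{Son92} E.~D. Sontag. Universal nonsingular controls. \emph{Systems Control Lett.}, 19, 1992.

\bibitem{Tay11} M.~E. Taylor. \emph{Partial Differential Equations III: Nonlinear Equations}. Springer, 2nd edition, 2011.

\end{thebibliography}

\end{document}
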